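# How Much Must One Know to Prevent Polarization?

Claude

*Autonomous unpublished manuscript*

Haghtalab, Jackson, and Procaccia showed that learners who trade accuracy against complexity can polarize while sampling the same distribution, and that a slight bias tailored to their hypothesis class and cost function restores agreement. They asked whether a simple intervention could do without this knowledge. We determine, up to logarithmic factors, what the knowledge is worth. Suppose that the class has VC dimension $d$, the distribution may be moved by $\alpha$, and the designer is told $b<d$ bits about the learners. Then the number of examples needed to bring disagreement below $\gamma$ is
$$\widetilde\Theta\left(\frac{d^2}{\alpha^2\gamma\,(b+1)}\right).$$
In particular, no knowledge is required. Repeating randomly chosen examples at random frequencies is a near-optimal uninformed intervention. It also reconciles learners whose costs and labels differ slightly.

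## 1 INTRODUCTION

During the 1968 American presidential campaign, McCombs and Shaw [14] asked undecided voters in Chapel Hill which issues mattered most. The answers closely tracked the amount of coverage that each issue had received. One reading of this finding is that editors coordinate their audience merely by deciding which stories to repeat, although they know very little about how any reader reasons.

Haghtalab, Jackson, and Procaccia [9] provide a model in which such coordination can be studied. Their agents fit hypotheses to examples and pay for complexity. When very different hypotheses are about equally attractive, sampling accidents decide among them, and the agents polarize. A slight change in the selection of examples prevents this. However, the change is computed from the set of all nearly optimal hypotheses, so its designer must understand the agents thoroughly. The authors identify this as the main weakness of their theorem, and ask for a simple and tractable alternative.

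We take up the general form of their question: How much does one need to know about people in order to bring them into agreement, and what does it cost to know less?

### 1.1 Our Model and Results

A *designer* prepares a menu of $2^b$ distributions, each within $L_1$ distance $\alpha$ of the original. An *adviser*, who knows the agents' hypothesis class and cost function, picks one. The agents then learn independently from the chosen distribution. This captures any procedure in which the designer receives $b$ bits about the agents, such as the answers to $b$ adaptive yes-or-no questions. When $b=0$ the adviser has no role.

Our main result (Theorem 3.2) is that
$$m=\widetilde O\left(\frac{d^2}{\alpha^2\gamma\delta^2(b+1)}\right)$$
examples suffice for disagreement at most $\gamma$ with probability $1-\delta$, for every $0\le b<d$. Theorem 3.7 gives a matching lower bound for small constant $\delta$, and matches the dependence on $\delta$ when $b=0$. Three consequences stand out.

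- *Polarization can be prevented blindly.* For $b=0$ the designer draws $O(m)$ examples, assigns them random popularities, and mixes them into everyone's data. It needs neither the hypothesis class, nor the cost function, nor $d$, and it solves no optimization problem. This answers the question of [9].
- *Knowledge and data substitute for each other.* The product of the sample size and $b+1$ is essentially fixed. Thus the sample size linear in $d$ that is obtained in [9] requires $\Omega(d)$ bits. With $d-1$ bits we obtain $\widetilde O(d/(\alpha^2\gamma))$ for constant $\delta$, compared with $O(d/(\alpha^2\gamma^4))$ under full knowledge in [9].
- *The agents need not be identical.* Their costs and distributions may differ by about $\alpha\gamma(b+1)/d$, and this tolerance is optimal up to logarithms. In particular, the blind intervention overcomes polarization in the Subjective Mixture Model of [9] when the mixtures are close enough to even (Section 4).

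The main new tool is a *steering lemma* (Lemma 3.3). We arrange random examples in tiers of doubling size. After a correction to the costs that is common to all hypotheses, any hypothesis can be given an advantage over every rival, proportional to their disagreement, by changing the popularity of only $\widetilde O(d)$ examples. Because so few popularities move, a random draw already gives some hypothesis an advantage of about $\alpha b/d$ per unit of disagreement with probability about $2^{-b}$. A menu of $2^b$ draws is therefore likely to contain such a distribution.

### 1.2 Related Work

The closest work is [9], whose model we adopt. Its lower bound of $\Omega(d\ln(1/\gamma)/\alpha^2)$ applies to a fully informed designer, and so does not detect the cost of ignorance.

Breaking ties by random weights goes back to the isolation lemma [16] and to the analysis of winner gaps [2]. Lemma 3.4 follows the idea of Ta-Shma's proof of the isolation lemma [17], which shifts the weights toward the winner and observes that this map is injective. That shift may involve every coordinate. Ours involves $\widetilde O(d)$ coordinates however many examples there are, which is what makes the bounds tight.

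Perturbations supported on random examples are known to stabilize empirical risk minimization in smoothed online learning [4, 8] and in private learning with public data [3]. Replicability [12] asks independent runs of an algorithm to agree. In that setting, Hopkins, Impagliazzo, and Ye [11] show that approximate agreement is possible with a sample size linear in $d$, and that exact agreement with shared unlabeled data requires one quadratic in $d$. In all of these works the learning algorithm is designed for the purpose. Here it is fixed and unknown, and only its data can be changed. Our lower bound shows that even approximate agreement then has quadratic cost. Eaton et al. [7] bound the disagreement of existing regression methods under strongly convex losses, without any intervention.

We also borrow several techniques: offset complexities [13], soft-max interpolation [6], integration by parts against a perturbation [1], rejection sampling as communication [10], and the logit formula [15].

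## 2 PRELIMINARIES

An *example* is a pair $z=(x,y)\in\mathcal X\times\{-1,+1\}$. All constants, including those hidden in $O(\cdot)$, are universal.

### 2.1 Distributions and Distances

We write $\mathrm{TV}$ for total variation distance and $\|\mathcal D-\mathcal D'\|_1=2\,\mathrm{TV}(\mathcal D,\mathcal D')$. The *disagreement* of two hypotheses is $\Delta_{\mathcal D}(f,g)=\Pr_{\mathcal D}[f(x)\ne g(x)]$.

### 2.2 Hypotheses and Cost

The class $\mathcal F$ has VC dimension at most $d$, where $d\ge1$. We take it to be countable, only to avoid questions of measurability. Let $\ell_f(x,y)=\mathbb I(f(x)\ne y)$, and let $\mathrm{err}_{\mathcal D}(f)$ and $\mathrm{err}_S(f)$ be the averages of $\ell_f$ over a distribution and over a sample. Given a complexity function $\phi:\mathcal F\to[0,\infty)$, put
$$\mathrm{cost}_{\mathcal D}=\mathrm{err}_{\mathcal D}+\phi,\qquad \mathrm{cost}_S=\mathrm{err}_S+\phi .$$
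A hypothesis $f$ is an *$\eta$-minimizer* for $S$ if $\mathrm{cost}_S(f)\le\inf_{\mathcal F}\mathrm{cost}_S+\eta$. The agents of [9] have $\eta=0$.

### 2.3 Sample Complexity

Throughout, $m\ge2$ is the size of an agent's training set, $L=\lceil\log_2m\rceil$, and $H=C_0dL$ for a large constant $C_0$. A sample of size $n$ from $P$, with empirical distribution $\widehat P$, is *typical* if
$$\Big|\sqrt{\widehat P(E)}-\sqrt{P(E)}\Big|\le\sqrt{H/n}\tag{1}$$
for every set $E$ of the form $\{\ell_f=1\}$ or $\{\ell_f\ne\ell_g\}$ with $f,g\in\mathcal F$.

An i.i.d. sample of size $n\le2m$ is typical with probability at least $1-m^{-2}$. This follows from the relative deviation inequalities [5, Theorem 5.1]. For a family with growth function $\Pi$, they bound each of $(P-\widehat P)/\sqrt P$ and $(\widehat P-P)/\sqrt{\widehat P}$ uniformly by $2\sqrt{(\ln\Pi(2n)+\ln(4/\delta))/n}$ with probability $1-\delta$. In our case Sauer's lemma gives $\Pi(2n)\le2(2n+1)^{2d}$.

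## 3 THE OBJECTIVE COST MODEL WITH LIMITED KNOWLEDGE

### 3.1 Setup and Initial Observations

An *instance* is a triple $(\mathcal F,\phi,\mathcal D)$ with $\inf_{\mathcal F}\mathrm{cost}_{\mathcal D}\le1/2$. This condition holds, for example, whenever the two constant hypotheses are available for free. We do not assume realizability.

Some condition of this kind is needed. If $f^*$ is always correct, $\phi(f^*)=1$, and $\phi(-f^*)=0$, then $f^*$ and $-f^*$ tie on every correctly labeled sample.

**Definition 3.1.** A *$b$-bit intervention* consists of a random menu of $2^b$ distributions, each within $L_1$ distance $\alpha$ of $\mathcal D$, whose law does not depend on $\phi$, and a possibly randomized adviser who sees the instance and the menu and selects one item $\widetilde{\mathcal D}$. The agents receive independent samples $S_1,S_2\sim\widetilde{\mathcal D}^m$.

Probabilities are over the menu, the selection, and the samples. In our lower bound the designer may know $\mathcal F$ and $\mathcal D$. Our upper bound uses the following menu, which requires only $m$, $\alpha$, $b$, and fewer than $4m$ draws from $\mathcal D$.

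**The story menu.** For $l=1,\dots,L$, draw a *tier* of $2^l$ independent examples from $\mathcal D$. We call them *stories* and index them by $s$. A story $z_s$ in tier $l$ has base popularity $q_s=2^{-l}/L$. These numbers define a distribution $\mathcal Q$, under which popularity is roughly inversely proportional to rank. For vectors indexed by stories, write
$$\bar w=\sum_sq_sw_s,\qquad \mathrm{Cov}(w,v)=\sum_sq_sw_sv_s-\bar w\bar v .$$
Call $w$ *admissible* if $\|w\|_\infty\le4L$. For admissible $w$, let $\mathcal Q_w$ give story $s$ probability
$$q_s\left(1+\frac{w_s-\bar w}{8L}\right)\in[0,2q_s].$$
For other $w$, let $\mathcal Q_w=\mathcal Q$. Define
$$\mathcal D_w=\left(1-\frac\alpha2\right)\mathcal D+\frac\alpha2\,\mathcal Q_w .$$
The menu consists of $\mathcal D_w$ for $2^b$ independent *Laplace vectors* $w$, whose coordinates are independent with density $\frac12e^{-|t|}$.

Every item is within $L_1$ distance $\alpha$ of $\mathcal D$. No label is altered, so realizability is preserved almost surely. Moreover, $\mathbb E[\mathcal D_w]=\mathcal D$ by symmetry, so for $b=0$ the intervention is unbiased. It is observed in [9] that mixing in a fixed uniform distribution does not help. The difference here is that all agents share one random, highly uneven draw.

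### 3.2 Repeating Stories to Prevent Polarization

**Theorem 3.2 (Main).** *There is a constant $C$ with the following property. Let $\alpha\in(0,1/4]$, $\gamma,\delta\in(0,1)$, and $b\in\{0,\dots,d-1\}$, and suppose that*
$$m\ge C\,\frac{d^2L^{12}}{\alpha^2\gamma\delta^2(b+1)},\qquad 0\le\eta\le\frac{\alpha\gamma\delta^2(b+1)}{C\,dL^6}.\tag{2}$$
*For every instance there is an adviser for the story menu such that, with probability at least $1-\delta$, all $\eta$-minimizers $f_1$ for $S_1$ and $f_2$ for $S_2$ satisfy*

1. *$\Delta_{\mathcal D}(f_1,f_2)\le\gamma$, and*
2. *$\mathrm{cost}_{\mathcal D}(f_i)\le\inf_{\mathcal F}\mathrm{cost}_{\mathcal D}+3\alpha/2$ for $i\in\{1,2\}$.*

We first prove the steering lemma and then use it twice. Lemma 3.4 produces a distribution under which disagreeing with the optimum is costly. Lemmas 3.5 and 3.6 show that sampling noise rarely leads an agent to pay that cost.

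Since $b+1\le d$, condition (2) implies
$$m\ge CdL^{12}/(\alpha^2\gamma\delta^2)\quad\text{and}\quad\eta\le\alpha/C.\tag{3}$$
Until the proof of the theorem, we fix the stories and assume that every tier is a typical sample from $\mathcal D$.

Let $\mathcal F_0=\{f\in\mathcal F:\mathrm{err}_{\mathcal D}(f)\le7/8\}$. The *pattern* of $f$ is the binary vector $v(f)=(\ell_f(z_s))_s$, and $\mathcal V$ is the finite set of patterns of $\mathcal F_0$. For $u,v\in\mathcal V$, let $\Delta_l(u,v)$ be the fraction of tier $l$ on which they differ, and set $\Delta_0=0$. We use the metric
$$\rho=\Delta_L+\frac1L\sum_{l=1}^L\Delta_l .$$
Its second term is disagreement under $\mathcal Q$. Applying (1) to tier $L$, whose size is at least $m$, gives
$$\Delta_{\mathcal D}(f,g)+\Delta_{\mathcal Q}(f,g)\le2\rho(v(f),v(g))+2H/m.\tag{4}$$

**Lemma 3.3 (Steering).** *There are a number $A=\Theta(dL^5)$, a function $\Phi:\mathcal V\to\mathbb R$, and vectors $y(v)$ with $\|y(v)\|_1\le A$ and $\|y(v)\|_\infty\le A/d$, such that for all $u,v\in\mathcal V$,*
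$$\mathrm{Cov}(y(v),u-v)+\Phi(u)-\Phi(v)\ge\rho(u,v).\tag{5}$$

Here $\|y\|_1=\sum_s|y_s|$ is unweighted. Promoting every story that $v$ gets right and demoting every story that it gets wrong would produce a similar advantage, but with a norm of order $m$. The lemma replaces $m$ by $\widetilde O(d)$.

*Proof.* Let $K=1+1/L$. For each tier define
$$\Phi_l(v)=\max_{r\in\mathcal V}\big[\Delta_l(r,v)-K\Delta_{l-1}(r,v)\big].$$
Fix $v$ and $l$, let $r$ attain the maximum, and let $J_l(v)$ be the set of stories of tier $l$ on which $r$ and $v$ differ.

We first show that $J_l(v)$ is small. Since $v$ is itself a candidate in the maximum, $\Delta_l(r,v)\ge K\Delta_{l-1}(r,v)$. Applying (1) to both tiers gives
$$\sqrt{\Delta_l(r,v)}\le\sqrt{\Delta_{l-1}(r,v)}+3\sqrt{H2^{-l}},$$
which also holds trivially for $l=1$. As $1-K^{-1/2}\ge1/(4L)$, these two inequalities yield
$$|J_l(v)|=2^l\Delta_l(r,v)\le144HL^2.\tag{6}$$

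Now take any $u\in\mathcal V$. Changing a coordinate of $v$ in tier $l$ moves it toward $r$ if the coordinate is in $J_l(v)$, and away from $r$ otherwise. Hence
$$\Delta_l(r,u)-\Delta_l(r,v)=\Delta_l(u,v)-2^{1-l}\sum_{s\in J_l(v)}|u_s-v_s| .$$
Using $r$ as a candidate for $\Phi_l(u)$, and the triangle inequality for $\Delta_{l-1}$, we obtain
$$2^{1-l}\sum_{s\in J_l(v)}|u_s-v_s|+\Phi_l(u)-\Phi_l(v)\ge\Delta_l(u,v)-K\Delta_{l-1}(u,v).\tag{7}$$

Put $\theta_l=2K^{L+1-l}-1\in[1,5]$, so that $\theta_l-K\theta_{l+1}=1/L$ and $\theta_L=1+2/L$. Define $y'_s=2L\theta_l(1-2v_s)$ for $s\in J_l(v)$, and $y'_s=0$ outside these sets. Multiply (7) by $\theta_l$ and sum over $l$. The right side telescopes. Since $|u_s-v_s|=(1-2v_s)(u_s-v_s)$, we get
$$\sum_sq_sy'_s(u_s-v_s)+\sum_l\theta_l\big(\Phi_l(u)-\Phi_l(v)\big)\ge\rho(u,v).\tag{8}$$

It remains to account for the centering in $\mathrm{Cov}$, which we do by making the mean of the vector independent of $v$. Let $l_0$ be the least integer with $2^{l_0}\ge2500H$. By (3), $l_0\le L$. By (1) and the definition of $\mathcal F_0$, we have $v_s=0$ on at least a $1/16$ fraction of tier $l_0$. These stories have total base popularity at least $1/(16L)$.

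The mean of $y'$ lies in $[-10L,10L]$. We can therefore add a common amount in $[0,320L^2]$ to $y'_s$ on these stories so that the resulting vector $y(v)$ has mean exactly $10L$. This does not decrease the left side of (8), because $u_s-v_s\ge0$ on these stories. Thus (5) holds with
$$\Phi(v)=\sum_l\theta_l\Phi_l(v)+10L\,\bar v .$$
Finally, $\|y(v)\|_\infty\le330L^2$, and (6) gives $\|y(v)\|_1\le1440HL^4+320L^22^{l_0}=O(dL^5)$. ∎

Let $a=\alpha/(16L)$ and $\Lambda=A/a=\Theta(dL^6/\alpha)$. For any function $\psi:\mathcal F_0\to\mathbb R$ that is bounded below, and any vector $w$, define the *excess*
$$e^\psi_w(f)=\psi(f)+a\,\mathrm{Cov}(w,v(f))-\inf_{g\in\mathcal F_0}\big[\psi(g)+a\,\mathrm{Cov}(w,v(g))\big].$$
Let $\psi_0=(1-\alpha/2)\,\mathrm{err}_{\mathcal D}+(\alpha/2)\,\mathrm{err}_{\mathcal Q}+\phi$. For admissible $w$ we have
$$e^{\psi_0}_w=\mathrm{cost}_{\mathcal D_w}-\inf_{\mathcal F_0}\mathrm{cost}_{\mathcal D_w}.$$

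**Lemma 3.4.** *Let $t>0$ and $\psi_t(f)=\psi_0(f)-at\,\Phi(v(f))$. There are measurable maps $w\mapsto v^\circ(w)\in\mathcal V$ and $w\mapsto T(w)$ such that $\|T(w)-w\|_\infty\le tA/d$ and*
$$e^{\psi_0}_{T(w)}(f)\ge e^{\psi_t}_w(f)+at\,\rho(v(f),v^\circ(w))\quad\text{for all }f\in\mathcal F_0.\tag{9}$$
*If $w$ is a Laplace vector, with density $p$, then $T(w)$ has a density $p'\le e^{tA}p$.*

*Proof.* As $\mathcal V$ is finite, there is a pattern on whose hypotheses $e^{\psi_t}_w$ has infimum zero. Let $v^\circ=v^\circ(w)$ be the first such pattern in a fixed order, and put $T(w)=w+t\,y(v^\circ)$. If $f$ has pattern $u$ and $g$ has pattern $v^\circ$, then
$$
\begin{aligned}
e^{\psi_0}_{T(w)}(f)&\ge e^{\psi_0}_{T(w)}(f)-e^{\psi_0}_{T(w)}(g)\\
&=e^{\psi_t}_w(f)-e^{\psi_t}_w(g)+at\big[\mathrm{Cov}(y(v^\circ),u-v^\circ)+\Phi(u)-\Phi(v^\circ)\big].
\end{aligned}
$$
Apply (5) and let $e^{\psi_t}_w(g)\to0$. This proves (9).

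By (9), $v^\circ(w)$ is the only pattern on which $e^{\psi_0}_{T(w)}$ has infimum zero. So $T(w)$ determines $v^\circ(w)$, and hence determines $w$. Thus $T$ is injective, and it is a translation on each of finitely many measurable sets. It follows that $p'$ vanishes off the image of $T$, and that
$$p'(T(w))=p(w)\le e^{t\|y(v^\circ)\|_1}p(T(w))\le e^{tA}p(T(w)).\qquad∎$$

We next describe sampling noise by a process whose law does not depend on $w$. Draw $\zeta_1,\dots,\zeta_m\sim\mathcal D$ and $\zeta_{m+1},\dots,\zeta_{2m}\sim\mathcal Q$, together with standard Gaussians $G_1,\dots,G_{2m}$, all independent. For a function $e\ge0$ on $\mathcal F_0$ with infimum zero, set
$$Z(f)=\frac6m\sum_{j=1}^{2m}G_j\ell_f(\zeta_j),\qquad\Gamma(e)=\mathbb E\sup_{f\in\mathcal F_0}\big[Z(f)-e(f)\big].$$
Then $\Gamma(e)\ge0$, and increasing $e$ can only decrease $\Gamma(e)$.

**Lemma 3.5.** *Let $w$ be admissible, $e=e^{\psi_0}_w$, and $S\sim\mathcal D_w^m$. Let $e^*(S)$ be the supremum of $e(f)$ over the $\eta$-minimizers for $S$ that lie in $\mathcal F_0$, or zero if there are none. Then $\mathbb E[e^*(S)]\le\Gamma(e)+2\eta$.*

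*Proof.* Let $\nu=\mathrm{err}_{\mathcal D_w}-\mathrm{err}_S$ and fix $g\in\mathcal F_0$. An $\eta$-minimizer $f\in\mathcal F_0$ satisfies $e(f)\le\nu(f)-\nu(g)+e(g)+\eta$. Doubling this inequality and subtracting $e(f)$ shows that
$$e^*(S)\le\sup_{\mathcal F_0}[2\nu-e]-2\nu(g)+2e(g)+2\eta .$$
The right side is nonnegative, so this also holds when there is no such $f$. Since $\mathbb E[\nu(g)]=0$ and $e(g)$ can be arbitrarily small, it suffices to show that $\mathbb E\sup[2\nu-e]\le\Gamma(e)$.

Write $S=(z^1,\dots,z^m)$. Symmetrization with independent signs $\epsilon_j$ gives
$$\mathbb E\sup[2\nu-e]\le\mathbb E\sup_f\Big[\frac4m\sum_j\epsilon_j\ell_f(z^j)-e(f)\Big].$$
The right side is convex and even in the coefficient $4$, and $6\,\mathbb E|G_j|>4$. By Jensen's inequality, we may therefore replace $4\epsilon_j$ by $6G_j$.

Finally, $z^j$ can be generated by choosing one of $\zeta_j$ and $\zeta_{m+j}$. If $\zeta_{m+j}$ is story $s$, choose it with probability $\frac\alpha2\mathcal Q_w(s)/q_s\le1$, and otherwise choose $\zeta_j$. Adding independent centered Gaussian terms for the unchosen points can only increase the expected supremum, and the result is $\Gamma(e)$. ∎

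**Lemma 3.6.** *For every $\psi$ that is bounded below, and a Laplace vector $w$, we have $\mathbb E_w[\Gamma(e^\psi_w)]=O(\Lambda/m)$.*

*Proof.* Condition on $\zeta_1,\dots,\zeta_{2m}$. The conditional expectation is always at most $12$, so the event that either half of this sample is atypical contributes $O(m^{-2})$. Assume that both halves are typical. By (1) and (4),
$$\mathbb E_G\big[(Z(f)-Z(g))^2\big]=O\left(\frac{\rho(v(f),v(g))}m+\frac H{m^2}\right).\tag{10}$$

Group the hypotheses of $\mathcal F_0$ by their losses on the stories and on the $\zeta_j$, and replace $\psi$ by its infimum in each group. By Sauer's lemma there are at most $(6m+1)^d\le e^H$ groups, which we continue to denote by $f$ and $g$. With $X(f)=-\psi(f)-a\,\mathrm{Cov}(w,v(f))$, the quantity to be bounded is $\mathbb E\max(X+Z)-\mathbb E\max X$. It is at most $\Psi(1)-\Psi(0)+H/m$, where
$$\Psi(\tau)=\frac1m\,\mathbb E\ln\sum_f\exp\big(m(X(f)+\sqrt\tau Z(f))\big).$$
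Let $\pi$ be the probability vector proportional to the summands. Gaussian integration by parts gives, for $\tau>0$,
$$\Psi'(\tau)=\frac m4\,\mathbb E\sum_{f,g}\pi_f\pi_g\,\mathbb E_G\big[(Z(f)-Z(g))^2\big].\tag{11}$$

Now put $F_s=\sum_f\pi_f\,y_s(v(f))$. Differentiating $\pi$ with respect to $w$ gives
$$\sum_s\frac{\partial F_s}{\partial w_s}=ma\sum_{f,g}\pi_f\pi_g\,\mathrm{Cov}\big(y(v(f)),v(g)-v(f)\big)\ge ma\sum_{f,g}\pi_f\pi_g\,\rho(v(f),v(g)).$$
The inequality is (5), in which the terms involving $\Phi$ cancel by symmetry. Integration by parts against the Laplace density gives $\mathbb E[\partial F_s/\partial w_s]=\mathbb E[\mathrm{sign}(w_s)F_s]$. Since $\sum_s|F_s|\le A$, we conclude that
$$\mathbb E\sum_{f,g}\pi_f\pi_g\,\rho(v(f),v(g))\le\frac{A}{am}=\frac\Lambda m .$$
By (10) and (11), $\Psi'(\tau)=O((\Lambda+H)/m)=O(\Lambda/m)$. Integrating over $\tau\in[0,1]$ proves the lemma. ∎

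*Proof of Theorem 3.2.* All tiers are typical except with probability $L/m^2\le1/m$. Fix such stories, put $\delta'=\delta/4$, and apply Lemma 3.4 with
$$t=\frac{\delta'(b+1)}{2A}.$$

*The adviser.* The adviser scans the menu and accepts a vector $w$ with probability $e^{-tA}p'(w)/p(w)$. It selects the first accepted item, or an arbitrary item if none is accepted. Given that some item is accepted, the selected vector has the law of $T(w)$.

Let $r_j$ be the probability of an acceptance among the first $2^j$ items. Then $r_0=e^{-\delta'(b+1)/2}$ and $r_{j+1}=r_j(2-r_j)$. If $r_b<1-\delta'$, then each of the $b$ steps multiplies $r_j$ by at least $1+\delta'\ge e^{\delta'/2}$. This gives $r_b\ge e^{-\delta'/2}>1-\delta'$, a contradiction.

At a cost of $\delta/4$ in probability, we may therefore assume that $\widetilde{\mathcal D}=\mathcal D_{T(w)}$ for a Laplace vector $w$. As $tA/d\le1$, the vector $T(w)$ is admissible except with probability $4me^{1-4L}\le1/m$.

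*Accuracy.* Both $S_1$ and $S_2$ are typical except with probability $2/m^2$. In that case (1) and (3) give $|\mathrm{err}_{S_i}-\mathrm{err}_{\widetilde{\mathcal D}}|\le2\sqrt{H/m}\le\alpha/8$ on $\mathcal F$. We also have $|\mathrm{err}_{\widetilde{\mathcal D}}-\mathrm{err}_{\mathcal D}|\le\alpha/2$ and $\eta\le\alpha/4$. Together these prove the second conclusion. In particular, every $\eta$-minimizer has error at most $1/2+3\alpha/2\le7/8$ under $\mathcal D$, and so lies in $\mathcal F_0$.

*Agreement.* Let $R_i$ be the largest value of $\rho(v(f),v^\circ(w))$ over $\eta$-minimizers $f\in\mathcal F_0$ for $S_i$. Set $R_i=0$ if there are none or if $T(w)$ is inadmissible. By (9), an $\eta$-minimizer at distance $R_i$ has excess at least $atR_i$. Also by (9), $\Gamma(e^{\psi_0}_{T(w)})\le\Gamma(e^{\psi_t}_w)$. Lemmas 3.5 and 3.6 now give
$$at\,\mathbb E[R_i]\le\mathbb E_w\big[\Gamma(e^{\psi_t}_w)\big]+2\eta=O(\Lambda/m+\eta).$$
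Since $at=\delta(b+1)/(8\Lambda)$, condition (2) with $C$ large enough yields
$$\mathbb E[R_i]=O\left(\frac{\Lambda^2}{\delta(b+1)m}+\frac{\Lambda\eta}{\delta(b+1)}\right)\le\frac{\gamma\delta}{64}.$$
By Markov's inequality, $R_1,R_2\le\gamma/8$ except with probability $\delta/4$. Then (4), the triangle inequality, and (3) give
$$\Delta_{\mathcal D}(f_1,f_2)\le2(R_1+R_2)+2H/m\le\gamma .$$
The total probability of failure is at most $\delta/2+4/m\le\delta$. ∎

### 3.3 Lower Bound

We now show that no menu does substantially better, even if its designer knows everything except the complexity function.

**Theorem 3.7.** *There is a constant $c>0$ with the following property. Let $\alpha,\gamma\in(0,c]$, $b\in\{0,\dots,d-1\}$, $m\ge(b+1)/\gamma$, and $\eta\in[0,1]$, and put*
$$\kappa=\frac d\alpha\left(\frac1{\sqrt{\gamma(b+1)m}}+\frac\eta{\gamma(b+1)}\right).$$
*There are a class $\mathcal F$ of VC dimension at most $d$ and a realizable $\mathcal D$ such that, for every $b$-bit intervention, there are an instance $(\mathcal F,\phi,\mathcal D)$ and a function $\phi'$ with $\phi\le\phi'\le\phi+\eta$ for which the following holds. Let $f_1$ minimize $\mathrm{err}_{S_1}+\phi$ and let $f_2$ minimize $\mathrm{err}_{S_2}+\phi'$, with ties broken by an order fixed in advance.*

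1. *If $\kappa\ge1/c$, then $\Pr[\Delta_{\mathcal D}(f_1,f_2)>\gamma]\ge c$.*
2. *If $b=0$, then $\Pr[\Delta_{\mathcal D}(f_1,f_2)>\gamma]\ge c\min\{1,\kappa\}$.*

Both $f_1$ and $f_2$ are $\eta$-minimizers with respect to $\phi$. So for small constant $\delta$, both conditions in (2) are necessary up to logarithmic factors. For $b=\eta=0$, the second part shows that the factor $\delta^{-2}$ in the sample size is necessary too.

The idea is to give the agents $b+1$ independent topics on which to disagree, which is too many for $b$ bits to settle. Within each topic, random tastes keep the two best hypotheses close in cost. We need two elementary estimates.

**Lemma 3.8.** *Let $N\ge2$, $|Y_1|,\dots,|Y_N|\le R$, and $\lambda=2R/\ln N>0$. Let $W_1,\dots,W_N$ be independent standard Gumbel variables. For $u\ge0$, the two smallest values of $Y_j-\lambda W_j$ differ by more than $u$ with probability at most $3/(2+e^{u/\lambda})$.*

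*Proof.* Let $p_j$ be probabilities proportional to $e^{-Y_j/\lambda}$. Their ratios are at most $N$, so $p_j\le N/(2N-1)\le2/3$. By the logit formula [15], index $j$ wins by more than $u$ with probability
$$\frac{p_j}{p_j+(1-p_j)e^{u/\lambda}}\le\frac{3p_j}{2+e^{u/\lambda}} .$$
Sum over $j$. ∎

**Lemma 3.9.** *Let $\xi$ be the average of $m$ i.i.d. centered variables that are bounded by $2$ in absolute value and have variance $V\ge1/m$. Then $\Pr[\xi>\frac1{12}\sqrt{V/m}]\ge1/144$.*

*Proof.* We have $\mathbb E[\xi^2]=V/m$ and $\mathbb E[\xi^4]\le3V^2/m^2+4V/m^3\le7V^2/m^2$. Hölder's inequality gives $\mathbb E|\xi|\ge\sqrt{V/(7m)}$, so $\mathbb E[\xi_+]\ge\frac16\sqrt{V/m}$. Apply the Paley–Zygmund inequality to $\xi_+$. ∎

*Proof of Theorem 3.7.* Put $k=b+1$, $n=\lfloor d/k\rfloor$, $p_0=\frac14\cdot144^{-2}$, and $B=\lfloor p_0/(20\gamma)\rfloor$. For $c$ small enough, $B\ge2$ and $\alpha\le1/800$.

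*The construction.* The domain has $k$ *topics*, each consisting of $B$ *blocks* of $n$ points. Let $\mathcal D$ be uniform, with all labels $+1$. Let $\mathcal F$ contain the hypotheses whose errors, within each topic, are confined to one block. Its VC dimension is $kn\le d$.

By the Gilbert–Varshamov bound, there are $N\ge\max\{2,e^{n/8}\}$ *words* in $\{0,1\}^n$ at pairwise Hamming distance at least $n/4$. Set
$$R=\frac{100\alpha}{kB}\le\frac1{8kB},\qquad\lambda=\frac{2R}{\ln N}\le\frac{3200\alpha}{Bd}.$$

In each topic $i$, independently choose a uniformly random *hidden block*. For each word $j$, also draw an independent Gumbel variable $W_{ij}$ and a fair bit $\beta_{ij}$. For a sequence of words $j_1,\dots,j_k$, let $f$ be the hypothesis whose errors in topic $i$ are given by word $j_i$ in the hidden block. Define
$$\phi(f)=\frac1B-\mathrm{err}_{\mathcal D}(f)+\lambda\sum_i\Big(\max_jW_{ij}-W_{ij_i}\Big),\qquad\phi'(f)=\phi(f)+\frac\eta k\sum_i\beta_{ij_i}.$$
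All other hypotheses have $\phi=\phi'=3$, and are never chosen. Then $\phi\ge0$ and $\min\mathrm{cost}_{\mathcal D}=1/B\le1/2$, so this is an instance. Both agents' objectives are sums over topics, so each agent chooses a best word separately in each topic.

*Every menu item leaves many near-ties.* Fix $\widetilde{\mathcal D}$ with $\|\widetilde{\mathcal D}-\mathcal D\|_1\le\alpha$. Up to an additive constant,
$$\mathrm{cost}_{\widetilde{\mathcal D}}(f)=\sum_i(Y_{ij_i}-\lambda W_{ij_i}),$$
where $|Y_{ij}|$ is at most the $L_1$ mass of $\widetilde{\mathcal D}-\mathcal D$ on the hidden block of topic $i$. Let
$$u_0=\frac1{12\sqrt{20kBm}},\qquad u=u_0+\frac\eta k,$$
so that $u/\lambda=\Omega(\kappa)$. Call a topic *contested* if this $L_1$ mass is at most $R$ and the costs of its two best words differ by at most $u$.

At most $kB/100$ blocks carry $L_1$ mass greater than $R$. If $\kappa\ge1/c$, then $u\ge6\lambda$, and the bound in Lemma 3.8 is below $1/100$. The expected number of uncontested topics is then at most $k/50$. Topics are independent, so by the Chernoff bound at least half are uncontested with probability at most $(e/25)^{k/2}\le3^{-k}$.

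The menu is independent of $\phi$, so we can take a union bound over its $2^{k-1}$ items. With probability at least $2/3$, every item has at least $k/2$ contested topics. This includes the item that the adviser selects.

*Near-ties cause disagreement.* Condition on $\phi$ and the selected $\widetilde{\mathcal D}$. The bits $\beta_{ij}$ remain independent and fair. In a contested topic, any two words differ on a set whose $\widetilde{\mathcal D}$-mass $\mu$ satisfies
$$\frac1{8kB}\le\mu\le\frac9{8kB}\le\frac9{16}.$$
Their loss difference therefore has variance at least $\mu-\mu^2\ge1/(20kB)\ge1/m$. By Lemma 3.9, if word $j'$ costs an agent at most $u_0$ more than word $j$ in expectation, then with probability at least $1/144$ it is strictly cheaper on the sample, and the agent rejects $j$.

With probability $1/4$, the best word under $\phi$ has bit $1$ and the runner-up has bit $0$. In that case agent 2 rejects the best word with probability at least $1/144$. Whichever other word it takes, agent 1 independently rejects that word with probability at least $1/144$. So in each contested topic the agents choose different words with probability at least $p_0$.

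If half of the topics are contested, the fraction of topics with different choices has mean at least $p_0/2$. It is thus at least $p_0/4$ with probability at least $p_0/4$, and then
$$\Delta_{\mathcal D}(f_1,f_2)\ge\frac{p_0}{16B}>\gamma .$$
Averaging over $\phi$ and $\phi'$ proves the first part.

For $b=0$ there is one item and one topic. By Lemma 3.8, that topic is contested with probability at least
$$0.99\left(1-\frac3{2+e^{u/\lambda}}\right)=\Omega(\min\{1,\kappa\}).$$
The agents then choose different words with probability at least $p_0$, in which case they disagree on at least $1/(4B)>\gamma$ of the domain. Averaging again proves the second part. ∎

## 4 THE SUBJECTIVE MIXTURE MODEL

Theorem 3.2 covers all approximate minimizers at once. It therefore extends to agents who have their own costs and their own sources of examples.

**Corollary 4.1.** *Let $(\mathcal F,\phi,\mathcal D)$ be an instance. For $i\in\{1,2\}$, let $\mathrm{TV}(\mathcal P_i,\mathcal D)\le\eta$ and $|\phi_i-\phi|\le\eta$. Suppose that agent $i$ minimizes empirical error plus $\phi_i$ on $m$ examples from $(1-\frac\alpha2)\mathcal P_i+\frac\alpha2\mathcal Q_w$, where $w$ is the vector selected from the story menu. Then Theorem 3.2 holds for these agents, with a larger constant $C$.*

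*Proof.* Couple agent $i$'s sample with $S_i\sim\mathcal D_w^m$ so that the examples differ independently, each with probability at most $\eta$. By the Chernoff bound, at most $6m\eta+L$ examples differ, except with probability $2^{-L}\le1/m$. The agent's objective is then uniformly within $7\eta+L/m$ of $\mathrm{cost}_{S_i}$. Its hypothesis is thus a $(14\eta+2L/m)$-minimizer for $S_i$. After enlarging $C$, condition (2) lets us apply Theorem 3.2 with this slack and with $\delta/2$ in place of $\delta$. ∎

In the Subjective Mixture Model of [9], two realizable distributions $\mathcal D_1,\mathcal D_2$ share a marginal, and the agents minimize error on the mixtures $(\frac12\pm\epsilon)\mathcal D_1+(\frac12\mp\epsilon)\mathcal D_2$. Without intervention, agents with enough data retain essentially all of their original disagreement for every $\epsilon>0$ [9, Theorem 3.1].

Take $\phi=0$ and $\mathcal D=\frac12(\mathcal D_1+\mathcal D_2)$, whose optimal error is at most $1/2$. Corollary 4.1 with $b=0$ and $\eta=\epsilon$ shows that, at the sample sizes in (2), shared stories bring these agents into agreement whenever $\epsilon\le\alpha\gamma\delta^2/(CdL^6)$. The designer does not need to know what the two world views are, and favors neither in expectation.

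## 5 DISCUSSION

In this model, preventing polarization does not require understanding the agents. It is enough that a small part of their experience comes from a common, randomly chosen set of stories. Ignorance costs a factor of about $d$ in data relative to a designer with $d$ bits, and $b$ bits recover a factor of about $b$. The lower bound also limits what experimentation can achieve: choosing the best of $N$ feeds prepared in advance saves, in the worst case, only a factor of about $\log N$.

Our bounds match only up to powers of $\log m$, which we have not optimized. They do not address $b\ge d$, and they do not determine the dependence on $\delta$ when $b\ge1$. The intervention for $b=0$ is efficient, but for larger $b$ our adviser is only an information-theoretic construction. It would be interesting to know whether the same trade-off can be attained by putting $\widetilde O(b)$ simple questions to the agents themselves.
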